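# Equivalence of Two Relaxations for Broadcast Scheduling under Lift-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khuller and Kim proved that the flow relaxation (LP1) and the assignment relaxation (LP2) for minimizing average response time in offline broadcast scheduling have the same value. We ask whether the two remain equivalent when both are strengthened by lift-and-project. For the Sherali–Adams and Lasserre hierarchies they do, up to a logarithmic factor in the level. On every instance with $N\ge2$ requests, the value of level $k$ of LP1 lies between the values of levels $k$ and $O((k+1)\log N)$ of LP2. For Sherali–Adams and every fixed $k\ge1$, the logarithm is necessary. For Lovász–Schrijver the equivalence fails: on some instances with horizon $T$, one round on LP1 gives a strictly better bound than $\Omega(T)$ semidefinite rounds on LP2.

**Key words:** scheduling, broadcasting, linear programming, lift-and-project

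## 1 Introduction

A server holds $n$ pages and can send one of them in each time slot. Sending a page serves every client who is waiting for it. The server knows all requests beforehand and wants to make the average wait small.

Kalyanasundaram et al. [9] obtained a 3-speed, 3-approximation by rounding a flow relaxation, LP1. Gandhi et al. [7] obtained a 2-speed, 2-approximation from an assignment relaxation, LP2. Khuller and Kim [10] showed that the two relaxations always have the same value. Without extra speed, Bansal et al. [1] gave an $\tilde O(\log^{1.5}n)$-approximation and showed that this common value can be a factor $\Omega(\log n)$ below the optimum.

The usual response to such a gap is to apply a lift-and-project hierarchy, and then one must choose a formulation to lift. Does the choice matter? In general, formulations of equal value can behave differently once they are strengthened. Bodur et al. [3] study this for cutting planes, and Kulkarni et al. [11] point it out for Sherali–Adams lifts of a scheduling LP. We know of no comparison of LP1 and LP2 beyond [10], which is the case of level zero. We prove three results, where $N\geq 2$ is the number of requests and $T$ is the time of the last one.

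- In both the Sherali–Adams and Lasserre hierarchies, level $k$ of LP1 is at least as strong as level $k$ of LP2. Conversely, level $O((k+1)\log N)$ of LP2 is at least as strong as level $k$ of LP1, with no loss in value (Theorem 4).
- For Sherali–Adams and $k\geq1$, the converse can require level $\Omega(k\log N/\log 2k)$ (Theorem 8). For fixed $k$, the worst-case level needed is therefore $\Theta(\log N)$.
- One Lovász–Schrijver round on LP1 can beat $\Omega(T)$ semidefinite rounds on LP2 (Theorem 11).

The two separations are strict inequalities with inverse-polynomial margins. We do not claim constant-factor separations, or that the logarithm is needed for Lasserre.

The proof in [10] turns a solution of LP2 into a flow by a sweep through all of time. A lifted solution describes only a few variables at once, so it needs a local conversion. Ours rests on the observation that binary search with random pivots, run on an *unsorted* 0/1 array, ends on average at the number of ones.

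Several ideas are borrowed. Search in unsorted arrays is used for monotonicity testing and reconstruction [6, 14]. Low-degree substitution is a standard way to transfer algebraic proofs [5]. Our encoding of equations is in the spirit of [13]. The last section adapts the protection arguments of [4] and the device of hiding a variable in a sum of shares, as in [2].

## 2 Broadcast Scheduling Problem

There are $r^p_t$ requests for page $p$ at time $t\in\{0,\dots,T\}$. The slots are $1,\dots,H$, where $H=T+n$. A request made at time $t$ is served by the first broadcast of its page in a slot $s>t$, and it costs $s-t$. If $p$ is broadcast in the set $S$ of slots, we write $\mathrm{cost}_p(S)$ for the total cost of its requests. The objective is the sum over all pages.

## 3 Formulations of KPV and GKKW

**LP1** [9] has variables $f_p(t,s)\in[0,1]$ for $0\le t<s\le H$, and $f_p(t,\infty)\in[0,1]$ for $T<t\le H$. For each $p$ they form a unit flow from $0$ to $\infty$, and
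$$\sum_p\sum_{t<s}f_p(t,s)\le1\qquad(1\le s\le H).\tag{1}$$
Edge $(t,s)$ costs $\sum_{t\le j<s}(s-j)r^p_j$, and edges into $\infty$ are free. A path with inner vertices $S$ thus costs $\mathrm{cost}_p(S)$. The edges $(i,s)$ of one page with $i\le t<s$ form a *cut*, whose variables sum to one.

**LP2** [7] has variables $y^p_s,x^p_{ts}\in[0,1]$ for $0\le t\le T$ and $t<s\le H$. It minimizes $\sum_{p,t,s}(s-t)r^p_tx^p_{ts}$ subject to
$$x^p_{ts}\le y^p_s,\qquad \sum_{s>t}x^p_{ts}=1,\qquad\sum_p y^p_s\le1.\tag{2}$$
We regard $x^p_{ts}$ as saying that a *pointer* $\pi^p_t$ has value $s$. The constraints make a pointer name some later broadcast of $p$, but not necessarily the first.

## 4 Lifting the formulations

See [12] for background. We reduce polynomials by $z^2=z$ for every variable $z$. A *literal* is $z$ or $1-z$, and a *term* is a product of literals. Write all constraints, including bounds, as $g\ge0$, with equations counted as two inequalities. A lifted solution is a linear functional $L$ with $L[1]=1$. Its cost is $L$ of the objective.

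- At *Sherali–Adams level $k$*, $L$ is defined up to degree $k+1$, and $L[\tau g]\ge0$ for all terms $\tau$ with at most $k$ literals.
- At *Lasserre level $k$*, $L$ is defined up to degree $2k+1$, and $L[\sigma^2g]\ge0$ for all $\sigma$ of degree at most $k$.

We denote the optimal values by $\mathrm{SA}_k$ and $\mathrm{Las}_k$. Terms are squares, so Lasserre solutions are Sherali–Adams solutions. By Farkas' lemma, $g$ may be any valid linear inequality.

One *Lovász–Schrijver round* replaces a convex set $P\subseteq[0,1]^h$ by the set of points $L[z]$, where $L$ is defined up to degree two and $(L[\ell],L[\ell z])$ lies in the cone over $\{1\}\times P$ for every literal $\ell$. A *semidefinite* round also requires $L[\sigma^2]\ge0$ for affine $\sigma$. The values after $r$ rounds are $\mathrm{LS}^r$ and $\mathrm{LS}^r_+$. We have $\mathrm{LS}^1=\mathrm{SA}_1$.

We use two standard properties. Suppose that the variables $z_1,\dots,z_h$ sum to one on the feasible region, and that $L$ has level $k\ge1$.

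**Property 1.** For $i\ne j$, $L[\sigma z_iz_j]=0$ whenever $\deg\sigma+2$ is within the domain of $L$.

Indeed, for a term $\tau$ with fewer than $k$ literals, the numbers $L[\tau z_iz_j]$, $j\ne i$, are nonnegative and sum to zero. For Lasserre, larger degrees follow from Cauchy–Schwarz for the form $L[\sigma\sigma'z_j]$.

**Property 2.** A Sherali–Adams solution $L$, restricted to degree $k$, is a convex combination of the level-$(k-1)$ solutions $L[z_i\,\cdot\,]/L[z_i]$. In the $i$-th of these, $z_i$ has value one.

We call this *conditioning*.

## 5 Equivalence of the two lifted formulations

We begin with the easy direction.

**Lemma 1.** *In either hierarchy, a level-$k$ solution of LP1 gives a level-$k$ solution of LP2 with the same cost.*

*Proof.* Substitute $y^p_s=\sum_{t<s}f_p(t,s)$ and $x^p_{ts}=\sum_{i\le t}f_p(i,s)$, as in [10]. This preserves the objective and turns (2) into valid constraints. Each variable becomes a sum of edges of one cut, and its complement becomes the sum of the other edges of that cut. By Property 1 the substitution respects $z^2=z$. Terms become sums of terms, and squares become squares. □

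Call a function of the pointers *$d$-positive* if it is a nonnegative combination of indicators of events that each fix at most $d$ pointers. These indicators are monomials in $x$. A nonnegative function computed by a decision tree of depth $d$ is $d$-positive. We use the same word for functions of bits.

**Property 3.** Let $L$ be a level-$K$ solution of LP2. If a polynomial $P$ in $x$ vanishes for all values of the pointers, then $L[\sigma P]=0$ whenever $\deg\sigma+\deg P\le K$.

To see this, eliminate each $x^p_{tH}$ using (2), and delete monomials containing two variables of one pointer, using Property 1. The remaining monomials are linearly independent functions of the pointers, so their coefficients vanish. In particular, $L$ is well defined and nonnegative on $K$-positive functions.

Take a binary search tree on $\{1,\dots,m\}$. Each node has an interval $I$ and a pivot $j\in I$. Given $u\in\{0,1\}^m$, start at the root, go right if $u_j=1$ and left otherwise, and stop when the interval is empty. Let $J(u)$ be the last pivot seen with $u_j=1$, or $0$ if there is none.

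**Lemma 2.** *There is a distribution on search trees of height at most $D_0=O(\log 2m)$ such that $\mathbb E\,J(u)-\sum_iu_i$ is $(D_0+2)$-positive.*

*Proof.* Choose the root pivot $j$ with probability $2j/(m(m+1))$. At depths $1,\dots,h-1$ choose pivots uniformly, where $h=1+\lceil4\log_{3/2}m\rceil$. At the remaining, *deep*, nodes choose a median. The height is $O(\log2m)$.

For $i<j$ let $\iota_{ij}=(1-u_i)u_j$, and let $\mathrm{Inv}=\sum_{i<j}\iota_{ij}$. While the search is in $I=[l,r]$, track the quantity $l-1+\sum_{i\in I}u_i$. It starts at $\sum_i u_i$ and ends at $J(u)$. A step with pivot $j$ changes it by
$$\Delta(I,j)=\sum_{i\in I,\ i<j}\iota_{ij}-\sum_{i\in I,\ i>j}\iota_{ji}.$$
Whether a node is reached depends only on $u$ and the earlier pivots. Since $\sum_{j\in I}\Delta(I,j)=0$, the nodes with uniform pivots contribute exactly zero in expectation. The root contributes
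$$\sum_{i<j}\frac{2(j-i)}{m(m+1)}\,\iota_{ij},$$
which is $\mathrm{Inv}/m^2$ plus a 2-positive function.

Now fix a tree, and let $\rho_v$ indicate that the search reaches node $v$. The negative summands from deep nodes have the form $-\rho_v\iota_{ji}$, where $j$ is the pivot of $v$. Each pair $(j,i)$ occurs at most once, and $(1-\rho_v)\iota_{ji}$ is $(D_0+2)$-positive. Hence the contribution of the deep nodes, plus $\mathrm{Inv}$, is $(D_0+2)$-positive.

A uniform pivot multiplies the sum of squared interval sizes by at most $2/3$ in expectation. So deep nodes exist with probability at most $m^2(2/3)^{h-1}\le m^{-2}$, and the root's contribution pays for them. □

**Lemma 3.** *For a page with $m$ requests there are $D=O(\log(m+2))$ and a random map from its pointers $\pi$ to a set $S$ of slots, with the following properties.*

(a) *$S$ contains a slot greater than $T$.*

(b) *For each $s\in\{0,\dots,H\}$, a decision tree of depth at most $D$ finds the consecutive elements $\alpha(s)\le s<\beta(s)$ of $S\cup\{0,\infty\}$. If $s\in S$, this tree reads a pointer with value $s$.*

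(c) *The function $\sum_tr_t(\pi_t-t)-\mathbb E\,\mathrm{cost}(S)$ is $D$-positive.*

*Proof.* If $m=0$, take $S=\{\pi_T\}$. Otherwise list the request times with multiplicity as $t_1\le\dots\le t_m$, and draw one tree from Lemma 2.

For a threshold $s$, read $\pi_T$ and run the search on the bits $u_i(s)=[\pi_{t_i}\le s]$. Let $\alpha(s)$ be the largest value read that is at most $s$, or $0$ if there is none. Let $\beta(s)$ be the smallest value read that exceeds $s$, or $\infty$ if there is none.

Every threshold in $[\alpha(s),\beta(s))$ causes the same search. These intervals therefore partition $\{0,\dots,H\}$. Let $S$ consist of their nonzero left endpoints. Then (b) holds, and $\pi_T\in S$ gives (a).

Request $i$ has been served by time $s$ exactly when $t_i<\alpha(s)$. Counting the waiting requests at each time gives
$$\sum_i(\pi_{t_i}-t_i)-\mathrm{cost}(S)=\sum_{s=0}^H\Big(\#\{i:t_i<\alpha(s)\}-\sum_iu_i(s)\Big).$$
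If $J=J(u(s))\ge1$, the search read $\pi_{t_J}\le s$, so $\alpha(s)\geq\pi_{t_J}>t_J$. Thus $\#\{i:t_i<\alpha(s)\}-J$ is nonnegative, and the decision tree computes it. Adding Lemma 2 for each $s$ proves (c), with $D=D_0+2$. □

**Theorem 4.** *For every instance with $N\ge2$ requests and every $k\ge0$, there is $K=O((k+1)\log N)$ such that*
$$\mathrm{SA}_k(\mathrm{LP2})\le \mathrm{SA}_k(\mathrm{LP1})\le \mathrm{SA}_K(\mathrm{LP2}).$$
*The same holds for Lasserre. In both hierarchies, for $0<\epsilon\le1/2$, one may take $K=O((k+1)\log(H/\epsilon))$ if the last value is multiplied by $1+\epsilon$.*

*Proof.* The first inequality is Lemma 1. For the second, let $D\geq1$ bound the depths in Lemma 3, and let $L$ be a solution of LP2 of level $K=2(k+2)D$.

Fix the random choices for all pages. Let $F_p(t,s)$ indicate that $t$ and $s$ are consecutive in $S_p\cup\{0,\infty\}$. Both $F_p(t,s)$ and its complement are sums of leaf monomials of the decision tree for threshold $t$. Define $L'$ by substituting $F$ for $f$ and applying $L$. Flow conservation and $F^2=F$ hold for all values of the pointers, so Property 3 lets us use them under $L$.

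For constraint (1), put $b_p=\sum_{t<s}F_p(t,s)=[s\in S_p]$ and write
$$1-\sum_pb_p=\Big(1-\sum_py^p_s\Big)+\sum_p(y^p_s-b_p).$$
Expand $y^p_s-b_p$ over the leaf monomials $\ell$ of the tree for threshold $s$. A leaf with $b_p=0$ contributes $\ell y^p_s$. A leaf with $b_p=1$ contains some $x^p_{ts}$, so it contributes $\ell(y^p_s-1)=\ell(y^p_s-x^p_{ts})$.

Every inequality of LP1 has now become a sum of products $\ell g$, where $\ell$ is a monomial of degree at most $D$ and $g\ge0$ is valid for LP2. The image of a term with $k$ literals is a sum of monomials of degree at most $kD$. Also $\sigma^2\ell=(\sigma\ell)^2$. Hence $L'$ is a level-$k$ solution in the same hierarchy as $L$. By Lemma 3(c), its average cost over the random choices is at most the cost of $L$.

For the last claim, round the request counts of each page $p$ up to multiples of $\epsilon\max_tr^p_t/H^2$. This raises the LP2 cost of that page by a factor at most $1+\epsilon$. Measured in these units, the page has $O(H^3/\epsilon)$ requests. Apply Lemma 3 to each page with its rounded counts. □

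## 6 Encoding equations in a schedule

Both separations use the construction of this section. A request *for slot $s$* is one made at time $s-1$. We measure its *delay*, which is its response time minus one. This shifts all values by the same constant.

We also allow real request counts, called *weights*. Rounding them up changes the cost of a feasible point by at most $nH^2$. Our weights will be polynomially bounded in $H$ and our gaps inverse-polynomial, so scaling by a polynomial and rounding up gives ordinary instances.

Among the slots $1,\dots,T+1$, an initial segment, possibly empty, consists of *ports*. Each remaining slot is *priced*, and is either a *row* or the *closing slot* of one page. A row carries an equation stating that certain Boolean literals sum to one. Every page has one closing slot, later than all its rows. There are two kinds of page.

- A *variable page* represents a variable that occurs in rows $t_1<\dots<t_h$ with alternating signs. Its closing slot is $t_{h+1}$, and all gaps $t_{i+1}-t_i$ are at most $g$. If $h=0$ we call it a *filler*.
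- A *pair page* has two *windows* of $q$ consecutive rows, starting at $s_1$ and $s_2$, and closing slot $s_3$. To each of these rows it contributes the literal "this page is broadcast here". All windows are disjoint.

Let $\gamma=1/(8gq)$. We require $s_2-s_1,\ s_3-s_2\ge2/\gamma$.

A *dummy row* for a literal says that this literal and a fresh variable sum to one. It is followed at once by the closing slot of the fresh variable. Dummy rows impose no condition, and we insert them outside the windows to make signs alternate.

The slot at offset $a\in\{0,\dots,q-1\}$ in a window has price $\lambda_t=1-\gamma a$. Other priced slots have price $1$, and all remaining slots have price $0$. The *structural requests* are as follows.

- Every page has weight $2$ for its closing slot.
- A pair page has weight $\gamma$ for $s_1$ and for $s_2$.
- A variable page has weight $w_i=(\lambda_{t_i}-\gamma\delta_i)/(t_{i+1}-t_i)$ for $t_i$, where $\delta_i$ is the degree of $i$ in the path $1,\dots,h$. Note that $w_i\ge1/(2g)$.

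A set $S$ is *regular* if its priced slots are the closing slot together with the following. For a variable page, they are the rows in which its literal is true, under one value of the variable. For a pair page, they are one slot from each window.

**Lemma 5.** *For each page, the structural cost of $S$ plus $\sum_{t\in S}\lambda_t$ takes the same value on all regular sets. It is larger by at least $\gamma$ on every other set.*

*Proof.* Cut time at the page's requests. Charge each interval for its request and for the prices of its broadcasts. Every priced slot has price at least $1-1/(8g)\ge7/8$, so a priced broadcast before the first request adds more than $\gamma$. The last interval is charged $1$ if its only priced broadcast is the closing slot, and at least $15/8$ otherwise.

For a variable page, consider $[t_i,t_{i+1})$.

- If its only broadcast is $t_i$, the charge is $\lambda_{t_i}$.
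- If it has no broadcast and $t_{i+1}\in S$, the charge is $\lambda_{t_i}-\gamma\delta_i$. We say that $i$ is *skipped*.
- Otherwise the charge is at least one of $\lambda_{t_i}-2\gamma+w_i$, $\ 1-1/(8g)+w_i$, and $\lambda_{t_i}+7/8$. Each is at least $\lambda_{t_i}+\gamma$.

The skipped indices form an independent set in the path. For $h\ge1$ their degrees therefore sum to at most $h-1$, with equality exactly when skipped and unskipped indices alternate. This proves the claim for variable pages.

For a pair page, consider $[s_i,s_{i+1})$. A single broadcast in the window is charged $\gamma a+1-\gamma a=1$. A single later broadcast is charged at least $\gamma q+1-\gamma(q-1)=1+\gamma$. No broadcast is charged at least $2$, and several are charged at least $7/4$. □

Let $c_0$ be the sum of the regular values minus $\sum_t\lambda_t$. Define an affine function $e$ on LP1 by writing the structural cost as $c_0+\gamma e(f)$. Decompose each flow into a distribution on paths. Lemma 5 gives
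$$e(f)\ \ge\ \sum_p\Pr[\text{the path of }p\text{ is not regular}]+\sum_{t\text{ priced}}(\text{unused capacity of }t).\tag{3}$$
Give each variable a fractional value by declaring its literal in row $t_1$ to equal the flow of its page into $t_1$. A literal of a pair page likewise equals the flow into its row. By (3), *every row then holds up to an error of $e(f)$.*

Conversely, an assignment that satisfies all rows gives a schedule of regular sets that fills every priced slot. Its structural cost is $c_0$. To complete it to a solution of LP2, give the pages distinct *tail slots* in $T+1,\dots,H$, where $T+1$ goes to the page that closes there. Pointers at times without requests go to the tail slot. Other pointers go to the next broadcast, unless we say otherwise.

## 7 The logarithmic factor is needed

In the next instance, the cost of a page depends on the last port it uses. LP1 can condition on that port, while the pointers of LP2 need not reveal it.

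Fix $k\ge1$ and let $R$ be large. Put
$$\kappa=\frac1{4\lceil\log_2k\rceil+8},\qquad M=kR2^R,\qquad X=\kappa k\sum_{j=1}^R2^j,$$
$$\mu=2X+2kM+1,\qquad\Lambda=\lceil48kR(kR\mu+X)/\kappa\rceil.$$
There are $M$ *items*. For each $j\in[R]$, partition them into $2^j$ groups of equal size. For $i\in[M]$, $c\in[k]$ and $j\in[R]$, take variables $v_i,z_{cj},a_{cji}$ with
$$\sum_{i\in\Gamma}a_{cji}=z_{cj},\qquad a_{cji}\le v_i,\qquad a_{cji}+a_{c'ji}\le v_i\quad(c\ne c').\tag{4}$$
Here $\Gamma$ ranges over the groups of partition $j$. Each constraint becomes a row after we move its right side over as a negated literal and, for an inequality, add a slack variable.

The time line begins with $R$ blocks of $k$ ports. Port $(c,j)$ is slot $c$ of block $j$. Next come one dummy row for each positive literal $z_{cj}$, and then $\Lambda$ fillers. Last come the rows (4), with any dummy rows they need, and the remaining closing slots. These include the closing slots of $k$ more fillers, called *probes*.

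There are no pair pages, so take $q=1$ and $g=T+1$. Scale the structural weights so that the structural cost is $c_0+\mu e(f)$, rescaling $c_0$ accordingly. Then add three kinds of request.

- Page $v_i$ has weight $1/(t_{l+1}-t_l)$ for one row $t_l$ in which it is negated. On a regular set this costs exactly $v_i$.
- Page $z_{cj}$ has weight $\mu/\Lambda$ for the first slot of block $j$.
- Each probe has a request for the first slot of each block $j$. Its weight is chosen so that waiting until the closing slot costs $\kappa2^j$.

**Lemma 6.** $\mathrm{SA}_{2k-1}(\mathrm{LP1})\ge c_0+X$.

*Proof.* For each probe, condition on the cut just after the ports. It suffices to bound the cost of each resulting solution of level $k-1$. In such a solution, the last port of probe $c$ lies in a fixed block $J_c$, with $J_c=0$ if it uses none. Let $n_j=\#\{c:J_c\ge j\}$ and $C=\sum_iv_i$. All variables, and $e$, are evaluated at its first moments.

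We claim that $\sum_ca_{cji}\le v_i+ke$. Condition on $k-1$ more cuts to make $a_{1ji},\dots,a_{k-1,ji}$ integral. If two of them equal one, then (4) gives $e\ge1$ and the claim is trivial. Otherwise at most two summands are nonzero, and a single row gives the claim. It is affine, so it survives averaging. Summing over items and using the first rows of (4), we get
$$2^j\sum_cz_{cj}\le C':=C+2kMe.\tag{5}$$

Call a path of page $z_{cj}$ *stranded* if it is regular, has $z_{cj}=0$, and uses no port in block $j$ or later. Its added request then costs at least $\mu$. Let $U$ be the expected number of stranded paths.

Blocks $j,\dots,R$ contain exactly as many ports as there are pages $z_{cj'}$ with $j'\ge j$. Each such page uses one of these ports unless it has value one, is irregular, or is stranded. The probes use at least $n_j$ of the ports. By (3) and (5),
$$n_j\le\sum_{j'\ge j}\sum_cz_{cj'}+e+U\le2^{1-j}C'+e+U.$$

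If $e+U\ge1/2$, the cost is at least $c_0+\mu/2\ge c_0+X$. Otherwise the integrality of $n_j$ gives $2^jn_j\le4C'$ for all $j$. Let $j^*$ be the largest index with $n_j>0$, if there is one. In $\sum_{j\le j^*}2^jn_j$, bound the last $\lceil\log_2k\rceil$ terms by $4C'$ each. Since $n_j\le k$, the others sum to at most $2^{j^*+1}\le8C'$. Hence $\kappa\sum_j2^jn_j\le C'$.

The added requests of the items cost at least $C-e$. Those of the probes cost at least $X-\kappa\sum_j2^jn_j-eX$. The total cost is thus at least
$$c_0+X+(\mu-1-X-2kM)e\ \ge\ c_0+X.\qquad\square$$

**Lemma 7.** *For $d=\lfloor\kappa kR/8\rfloor-2$, we have $\mathrm{SA}_d(\mathrm{LP2})\le c_0+X-\kappa/8$.*

*Proof.* We use two families of integral solutions.

For a set $Y$ of items, $O(Y)$ has $v=\mathbf 1_Y$ and $z=a=0$. Every page $z_{cj}$ uses port $(c,j)$.

If $Y$ has exactly one item in each group of partition $j$, we obtain $O_{cj}(Y)$ from $O(Y)$ as follows. Set $z_{cj}=1$ and $a_{cji}=v_i$ for all $i$, and give port $(c,j)$ to probe $c$. Only the probe's pointer for block $j$ is moved to this port. Its pointers for earlier blocks still go to its closing slot.

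These solutions cost $c_0+X+|Y|$ and $c_0+X+|Y|-\kappa2^j$, respectively, up to an error of $3kR(kR\mu+X)/\Lambda\le\kappa/16$.

Let $\nu_j$ choose one item uniformly and independently from each group of partition $j$. Let $\nu_*$ include each item independently with probability $\theta=2^R/M$. Put $\eta=2(d+2)/(k2^R)\le1/2$, and define
$$L[\phi]=\sum_{c,j}\frac{2^{-j}}{2k}\,\mathbb E_{\nu_j}\big[\phi(O_{cj}(Y))-\phi(O(Y))\big]+\eta\,\mathbb E_{\nu_*}\phi(O(Y))+(1-\eta)\,\phi(O(\emptyset)).$$
Then $L[1]=1$. All these solutions satisfy the equations of LP2 and fill every slot, and each remaining constraint has at most two variables. So it suffices to show $L[\phi]\ge0$ when $\phi$ depends on at most $d+2$ variables and is nonnegative on these solutions.

On these solutions, a variable depends on at most one item, and distinguishes $O_{cj}(Y)$ from $O(Y)$ for at most two pairs $(c,j)$. Hence $\phi$ involves a set $I$ of at most $d+2$ items, and all but $2(d+2)$ summands of the first sum vanish. Discard the nonnegative contributions $\phi(O_{cj}(Y))$ of the remaining summands. We compare the coefficients of $\phi(O(A))$ for $A\subseteq I$.

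If $A\ne\emptyset$, then
$$2^{-j}\Pr_{\nu_j}[Y\cap I=A]\le2^{-j}(2^j/M)^{|A|}\le2^{-R}\theta^{|A|}.$$
The negative coefficients therefore total at most $\eta\theta^{|A|}/2$. Since $\theta|I|\le1/2$, the term with $\nu_*$ supplies at least this much. If $A=\emptyset$, the negative coefficients total at most $1/2\le1-\eta$. So $L$ is feasible.

The signed measure defining $L$ has total absolute mass at most $2$. Its cost is therefore at most
$$c_0+X-\kappa R/2+\eta2^R+\kappa/8.$$
Since $\eta2^R\le\kappa R/4$, the lemma follows. □

**Theorem 8.** *There is a constant $c>0$ such that, for every $k\ge1$, there are instances with arbitrarily large $N$ on which*
$$\mathrm{SA}_k(\mathrm{LP1})>\mathrm{SA}_d(\mathrm{LP2}),\qquad d=\lfloor c\,k\log N/\log 2k\rfloor.$$

*Proof.* Apply Lemmas 6 and 7 with $\lceil k/2\rceil$ in place of $k$. After scaling and rounding, $2^R\le N\le(k2^R)^{O(1)}$. Thus $\log N=O(R)$ once $R\ge\log k$. □

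## 8 Inequivalence under Lovász–Schrijver

An edge variable of LP1 records two broadcasts jointly. We now build instances in which each of the two broadcasts alone reveals nothing useful.

There are a constant $h_0>0$ and arbitrarily large simple 3-regular graphs $(V,E)$ in which at least $h_0|U|$ edges leave every set $U$ with $|U|\le|V|/2$; see [8]. Take one and orient its edges. Give one vertex demand $1$ and all others demand $0$. Given edge values in $\{-1,0,1\}$, a vertex is *balanced* if its net outflow equals its demand. Net outflows sum to zero, so some vertex is unbalanced.

Give each edge a $2\times2$ matrix of *shares* in $\mathbb Z_3$. The value of the edge is their sum, represented in $\{-1,0,1\}$. The tail of the edge sees the two matrix rows separately, and the head sees the two matrix columns separately. Each vertex $v$ thus has two *views*. The first consists of the first matrix row or column of each incident edge, and the second consists of the rest.

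A view has $q=3^6$ possible values. Let $A_{v,a}$ and $B_{v,b}$ be indicator variables for the two views of $v$. Call $(a,b)$ *bad* at $v$ if it leaves $v$ unbalanced. We use three kinds of row.

- For each bad pair, $A_{v,a}+B_{v,b}+\text{slack}=1$.
- For each edge $vw$, each of its shares, and each $c\in\mathbb Z_3$, take the view of $v$ and the view of $w$ that contain the share. The indicators of the former that give it value $c$, and those of the latter that give it another value, sum to one.
- Each vertex has a pair page. Row $a$ of its first window also contains $1-A_{v,a}$, and row $b$ of its second window also contains $1-B_{v,b}$.

There are no ports. First place all rows except the second windows. Then place several rounds of padding, each with one dummy row for every indicator and slack variable. Then place the second windows and the closing slots of these variables. Finish with $2/\gamma$ fillers and the closing slots of the pair pages.

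The gaps are bounded by some $g=O(|V|)$, whatever the number of padding rounds. A constant number of rounds therefore gives padding of length at least $2/\gamma=16gq$. Hence $T=\Theta(|V|)$. There are only structural requests.

**Lemma 9.** $\mathrm{LS}^1(\mathrm{LP1})\ge c_0+\Omega(\gamma/|V|)$.

*Proof.* Let $P_v(a,b)$ be the LP1 variable of the pair page of $v$ for the edge from position $a$ of its first window to position $b$ of its second. By (3), the marginals of $P_v$ are within $O(e)$ of $A_v$ and $B_v$. The following linear inequalities are therefore valid for LP1:
$$1-e\le\sum_{a,b}P_v(a,b)\le1,\tag{6}$$
$$\sum_{b'}P_v(a,b')+\sum_{a'}P_v(a',b)\le1+O(e)\quad\text{for bad }(a,b),\tag{7}$$
$$\sum_{(a,b):\ \text{share}=c}P_v(a,b)+\sum_{(a',b'):\ \text{share}\ne c}P_w(a',b')\le1+O(e).\tag{8}$$
In (8), the share belongs to the edge $vw$.

Let $L$ be a solution of level one, and put $\varepsilon=L[e]$. For every variable $P$ we have $0\le L[Pe]\le\varepsilon$. Multiplying (7) by $P_v(a,b)$ gives $L[P_v(a,b)]=O(\varepsilon)$ for bad pairs. Multiplying (8) by $P_v(a,b)$ gives $L[P_v(a,b)P_w(a',b')]=O(\varepsilon)$ whenever the two pairs disagree on a share of $vw$.

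Let each vertex $v$ estimate the value of each incident edge by averaging with the weights $L[P_v(a,b)]$. By (6) and the bound for bad pairs, its estimated net outflow is within $O(\varepsilon)$ of its demand.

Multiplying (6) by variables of the other endpoint shows that the numbers $L[P_vP_w]$ have marginals within $O(\varepsilon)$ of $L[P_v]$ and $L[P_w]$. So the two estimates of an edge differ by $O(\varepsilon)$. Summing the estimated outflows over all vertices gives $1=O(|V|\varepsilon)$. □

**Lemma 10.** *If $6r<h_0|V|$, then $\mathrm{LS}^r_+(\mathrm{LP2})\le c_0$.*

*Proof.* Let $Q\subseteq V$ with $|Q|\le r$, and delete the edges touching $Q$. Some remaining component has more than $|V|/2$ vertices, since otherwise at least $h_0|V|/2>3r$ edges were deleted. Call it the *giant*.

A *state* $\rho$ consists of such a set $Q$, values on all edges, and shares with the correct sums on the edges touching $Q$. We require the values to vanish inside the giant. We also require every vertex to be balanced, except for one vertex of the giant whose outflow is short by one. The empty set with all values zero is a state.

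If $|Q|<r$, we can add any vertex $v$ to $Q$. The new giant lies inside the old one. Push one unit of flow along a shortest path in the old giant, from the exceptional vertex to the new giant. This changes no edge touching $Q$ and no edge inside the new giant. Then choose the new shares at $v$ uniformly, subject to having the correct sums. Let $\mathcal D_v$ be the resulting distribution of shares, with all other unassigned shares uniform.

Every variable of LP2 can be written as an affine function of the view indicators of one vertex. For a variable page, interpolate between its two regular solutions. For a pair page, the broadcasts in the two windows and the corresponding pointers are $A_{v,a}$ and $B_{v,b}$, and the rest is constant.

Let $z(\rho)$ be the expectation of this vector when the unassigned shares are uniform. If $v$ has an edge with unassigned shares, its indicators have expectation at most $1/9$, so its slack variables are nonnegative. Otherwise $v$ lies outside the giant and is balanced. All rows hold in expectation. Thus $z(\rho)$ is feasible for LP2 and costs $c_0$.

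We prove by induction on $j$ that $z(\rho)$ survives $j$ semidefinite rounds whenever $|Q|+j\le r$. Define $L$ on a product of two view functions as follows. If both belong to $v$, take the expectation under $\mathcal D_v$. If they belong to different vertices, take the uniform expectation. Extend bilinearly. Variables belonging to $v$ are 0/1-valued under $\mathcal D_v$, so this respects $z^2=z$. The first moments are $z(\rho)$.

A view of $v$ and a view of another vertex together contain at most three shares of any edge. Their joint distribution under $\mathcal D_v$ is therefore the uniform one. For a literal $\ell$ belonging to $v$, it follows that
$$(L[\ell],L[\ell z])=\mathbb E_{\rho'}\big[\ell\cdot(1,z(\rho'))\big],$$
where $\rho'$ is the random state obtained by adding $v$. By induction, this vector lies in the required cone.

It remains to check squares. Write an affine function as $\sigma=\sum_v(\sigma_v^1+\sigma_v^2)$, with one summand for each view. With $\mathbb E$ denoting the uniform expectation,
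$$L[\sigma^2]=\mathbb E[\sigma^2]+2\sum_v\big(\mathbb E_{\mathcal D_v}-\mathbb E\big)[\sigma_v^1\sigma_v^2].\tag{9}$$
Let $\theta$ assign an element of $\mathbb Z_3$ to each edge at $v$ with unassigned shares. Let $\chi^i_{v,\theta}$ be the character that gives coefficient $\theta$ to both shares of each such edge in view $i$. The density of $\mathcal D_v$ is a sum over $\theta$ of the products $\chi^1_{v,\theta}\chi^2_{v,\theta}$, with coefficients of modulus one. The correction in (9) therefore has absolute value at most
$$\sum_v\sum_{\theta\ne0}\Big(\big|\mathbb E[\sigma_v^1\chi^1_{v,\theta}]\big|^2+\big|\mathbb E[\sigma_v^2\chi^2_{v,\theta}]\big|^2\Big).$$
Each of these characters involves a whole matrix row or column, which lies in only one view. So they are distinct, and the displayed numbers are Fourier coefficients of $\sigma$ itself. By Parseval's identity the sum is at most $\mathbb E[\sigma^2]$. Hence $L[\sigma^2]\ge0$. □

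**Theorem 11.** *There are a constant $c>0$ and instances with arbitrarily large $T$, with $n=O(T)$ and $N=T^{O(1)}$, on which*
$$\mathrm{LS}^1(\mathrm{LP1})>\mathrm{LS}_+^{\lfloor cT\rfloor}(\mathrm{LP2}).$$

*Proof.* Lemmas 9 and 10 give a gap of $\Omega(T^{-2})$, since $T=\Theta(|V|)$. Scale and round the weights as in Section 6. □
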